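# The Price of Resolution in Private Prediction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** To calibrate a prediction set under differential privacy, one rounds the conformity scores into $m$ bins and releases a noisy quantile. Finer bins reduce the rounding error, but they push the private cutoff further from the ordinary conformal cutoff. We determine this exchange rate. For every privacy guarantee defined by symmetric log-concave noise, the optimal rank error is a sum of three quantiles of that noise, up to an additive term of order $\log\log m$. One quantile pays for the resolution, and the other two pay for the two directions of failure. This gives the sharp constants under Gaussian and concentrated privacy, where searches based on Gaussian-noised counts lose a factor of two. Under pure privacy, our upper and lower bounds differ by an additive constant. The optimal procedure retains finite-sample coverage and runs in linear time.

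## 1 Introduction

A prediction set helps a decision maker only if it is both reliable and small. Split conformal prediction [2] provides reliability. From $n$ calibration points it builds a set function $\mathcal C$ satisfying

$$\mathbb P\{Y\in\mathcal C(X)\}\ge 1-\alpha .\tag{1}$$

It keeps every label whose score is at most the $k$-th smallest calibration score, where $k=\lceil (n+1)(1-\alpha)\rceil$. That cutoff is one person's score, so it cannot be published when the calibration data are sensitive.

Angelopoulos, Bates, Zrnic and Jordan [1] round the scores into $m$ bins, select a bin privately, and raise the target quantile enough to preserve (1). Their correction is a multiple of $\log m$. This raises a basic question: *exactly how many ranks must a private procedure give up to work at resolution $m$?*

Coverage alone cannot measure this loss. A rule that returns all labels with probability $1-\alpha$, and none otherwise, is private and has perfect coverage. We therefore compare the sets themselves. We ask that the private set contain the conformal set of rank $k$ and be contained in the conformal set of rank $k+W$. Each inclusion may fail with probability at most $\beta$, on every dataset. We call $W$ the *window*. With probability $1-2\beta$, privacy then costs no more than raising the nominal level by $W/(n+1)$, however set size is measured.

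### 1.1 Our contribution

We give a calibration procedure whose window is optimal up to a small additive term. Algorithm 1 outlines it.

> **Algorithm 1: Private prediction sets by tolerant search (informal)**
>
> **input:** calibration scores, bins, privacy guarantee, level $\alpha$
>
> 1. Consider a binary search over the bins that stops once its rank error is within a tolerance.
> 2. For every bin, measure how much the counts must change for the search to stop there.
> 3. Give every bin a small probability that decays with this distance as fast as privacy allows. Divide the remaining probability among the closest bins.
>
> **output:** the sets whose cutoff is the upper edge of the sampled bin

A privacy guarantee can be described by the noise one would add to a single count to obtain it. Write this noise as $Z/\epsilon$, and let $g(u)$ be the level that $|Z|$ exceeds with probability $u$.

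**Theorem 1 (Informal preview).** *For symmetric log-concave $Z$ and $1/m\le\beta<1/4$, the smallest achievable window satisfies*

$$\epsilon W^*=g(1/m)+2g(\beta)+O(\log\log m).$$

*Under $\mu$-Gaussian privacy this reads*

$$\mu W^*=\sqrt{2\log m}+2\sqrt{2\log(1/\beta)}+O(\log\log m).$$

*Under pure $\epsilon$-differential privacy, $\epsilon W^*=\log m+2\log(1/\beta)+O(1)$ for every $\beta<1/4$.*

If the first inclusion is relaxed to the coverage property (1), our procedure saves one copy of $g(\beta)$. For small $\beta$ we show that the other two terms remain necessary.

### 1.2 Related work

Private split conformal prediction was introduced in [1]. Romanus and Molinari [6] calibrate by a binary search with Gaussian noise, and they convert its rank error into coverage bounds. Cho and Awan [7] and Wu et al. [8] use the stability of private training to avoid data splitting. Our concern is the calibration step itself.

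The closest technical work is on private quantiles. Under pure privacy, the exponential mechanism [9, 10] attains the optimal order $\log(m/\beta)/\epsilon$. The sparse vector technique, applied to quantiles by Durfee [12], can be tuned to give the correct leading term for fixed $\beta$. Under concentrated or Gaussian privacy, Huang, Liang and Yi [13] and Chen, Pasupathy and Awan [14] analyze binary search, and [13] proves a lower bound of order $\sqrt{\log m}$. Noise-tolerant binary search attains that order; see Steinke and Steinke [11]. We know of no earlier sharp constant in the Gaussian case, and of no additive-constant characterization in the pure case. Section 4 compares the bounds.

Attaining a window $W$ amounts to finding an *interior point* of $W+1$ numbers. Under approximate privacy the complexity of that problem is governed by $\log^* m$ [15, 16, 17]. Those papers use binary prefixes to locate heavily populated cells, and we borrow that idea. Our distances follow the inverse sensitivity principle [18], applied to a tolerant search instead of to the quantile. Our privacy proof uses the concave isoperimetric function of a log-concave law [20], and our lower bounds refine the packing argument [19].

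## 2 Preliminaries

Fix a score function $S:\mathcal X\times\mathcal Y\to[0,1]$ and edges $0=e_0<\dots<e_m=1$, with $m\ge16$. Let $z_i=\min\{j\ge1:S(X_i,Y_i)\le e_j\}$ be the bin of the $i$-th calibration point. Write $z_{(1)}\le\dots\le z_{(n)}$ for the order statistics, with $z_{(i)}=m$ for $i>n$. Put $N(j)=\#\{i:z_i\le j\}$.

A calibration algorithm maps the multiset of the $z_i$ to a random bin $T\in\{1,\dots,m\}$. The resulting sets are

$$\mathcal C(x)=\{y:S(x,y)\le e_T\}.$$

Ordinary conformal prediction on the binned scores takes $T=z_{(k)}$.

**Definition 1 (Window).** An algorithm has *window $W$ at level $\beta$* if, for every dataset of size $n$,

$$\mathbb P\{T<z_{(k)}\}\le\beta\qquad\text{and}\qquad\mathbb P\{T>z_{(k+W)}\}\le\beta .$$

We next specify the privacy guarantees. Two datasets are *neighbors* if they differ by adding, removing or replacing one point. Let $Z$ have a positive, symmetric, log-concave density $\phi$ on $\mathbb R$, with distribution function $F$. We fix the scale by $\phi(0)=1/2$. Let $G(v)=\mathbb P\{|Z|>v\}$, so that $G(v)=1$ for $v\le 0$. Define $g(u)\ge0$ by $G(g(u))=u$.

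**Definition 2 (Privacy [4]).** An algorithm $\mathcal A$ is *$(Z,\epsilon)$-private* if, for all neighbors $\mathcal D,\mathcal D'$ and all events $\mathcal O$,

$$\mathbb P\{\mathcal A(\mathcal D)\in\mathcal O\}\le F\big(F^{-1}(\mathbb P\{\mathcal A(\mathcal D')\in\mathcal O\})+\epsilon\big).$$

In words, telling $\mathcal D$ from $\mathcal D'$ is at least as hard as telling $Z$ from $Z+\epsilon$. Two cases matter most.

- For $Z\sim N(0,2/\pi)$ this is $\mu$-Gaussian differential privacy (GDP) with $\mu=\epsilon\sqrt{\pi/2}$. It implies $\rho$-zero-concentrated privacy (zCDP) with $\rho=\mu^2/2$. The latter requires the Rényi divergence of each order $\lambda>1$ between neighboring outputs to be at most $\lambda\rho$ [4, 5].
- For standard Laplace $Z$ we have $g(u)=\log(1/u)$. The definition then implies pure $\epsilon$-differential privacy [3], which requires $\mathbb P\{\mathcal A(\mathcal D)\in\mathcal O\}\le e^\epsilon\,\mathbb P\{\mathcal A(\mathcal D')\in\mathcal O\}$.

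Our quantile subroutine takes as input a *profile*, meaning real numbers $r_1\le\dots\le r_{m-1}$. We extend it by $r_0=-\infty$ and $r_j=+\infty$ for $j\ge m$. In our application, $r_j$ is the signed rank error of bin $j$, multiplied by $\epsilon$.

Arrange the bins in a binary search tree. The *height* $h(t)$ is the largest $h$ such that $2^h$ divides $t$. It is at most $H=\lfloor\log_2m\rfloor$. The *cell* of $t$ is the open interval $(a,b)$, where $a=a(t)=t-2^{h(t)}$ and $b=b(t)=t+2^{h(t)}$. Give bin $t$ the tolerance $w_t=w-c\,h(t)$, and define its *penalty*

$$d_t=\max\{0,\;r_a+w_a,\;r_{t-1}-w_t\}+\max\{0,\;w_b-r_{b-1},\;-w_t-r_t\}.\tag{2}$$

Terms that involve an infinite $r_j$ are omitted.

To interpret (2), consider a search that moves right from $t$ if $r_t<-w_t$, moves left if $r_{t-1}>w_t$, and otherwise stops. To stop at $t$, it must move right at $a$, move left at $b$, and accept $t$. The two maxima measure how far the profile must move down and up to meet these conditions.

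For parameters $B,\eta>0$, put $\omega=e^{-\eta B}$ and

$$\chi(d)=(e^{-\eta d}-\omega)_+,\qquad 
\psi(d)=\begin{cases}\omega\,G(d-B),& d<B+g(1/m),\\ (\omega/m)\,G\big(d-B-g(1/m)\big),& d\ge B+g(1/m).\end{cases}$$

Both functions are continuous and nonincreasing.

> **Algorithm 2: Private quantile by tolerant search**
>
> **input:** profile $r$, noise $Z$, parameters $w,c,B,\eta$
>
> 1. Compute the penalties (2).
> 2. Compute $\Psi=\sum_t\psi(d_t)$ and $K=\sum_t\chi(d_t)$.
> 3. Let $T=t$ with probability $p_t=\psi(d_t)+(1-\Psi)\chi(d_t)/K$.
>
> **output:** $T$

We use two tunings.

- **General tuning.** Take $c=0$, $\eta=1/6$ and $2w=B+g(1/m)+1$. Here $B$ is the least positive integer for which $\big(2w(H+1)+1\big)e^{-B/6}\le1/8$.
- **Pure tuning.** Take $Z$ Laplace, $c=1/4$, $\eta=2/5$, $B=20$ and $w=\frac12\log m+19$.

In both cases all tolerances are positive, and Lemmas 3 and 4 show that $p$ is a probability vector. Since $g(1/m)\le\log m$ by Lemma 1, the general tuning has $B\le12\log\log m+O(1)$. Put $R=w+B$. Then

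$$2R=\begin{cases}g(1/m)+3B+1&\text{in the general tuning,}\\ \log m+78&\text{in the pure tuning.}\end{cases}\tag{3}$$

All implied constants in this paper are absolute. In particular, they do not depend on $Z$.

## 3 Main algorithm and guarantees

The calibration step aims the subroutine slightly above the conformal rank. Given the binned scores, it takes $O(n+m)$ arithmetic operations and evaluations of $\psi$ and $\chi$.

> **Algorithm 3: Private calibration**
>
> **input:** binned scores $z_1,\dots,z_n$, level $\alpha$, privacy parameter $\epsilon$, margin $\tau\ge0$
>
> 1. Set $\kappa=(n+1)(1-\alpha)+(R+\tau)/\epsilon$.
> 2. Run Algorithm 2 on the profile $r_j=\epsilon(N(j)-\kappa)$, $1\le j<m$.
>
> **output:** cutoff $e_T$

**Proposition 1 (Privacy guarantee).** *Algorithm 3 is $(Z,\epsilon)$-private with the general tuning, and $\epsilon$-differentially private with the pure tuning.*

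**Theorem 2 (Window guarantee).** *Let $\beta\in(0,1)$, with $\beta\ge1/m$ in the general tuning. If $\tau\ge g(\beta)$, then $\mathbb P\{T<z_{(k)}\}\le\beta$. For any $\tau\ge0$, if $\epsilon W\ge2R+\tau+g(\beta)$, then $\mathbb P\{T>z_{(k+W)}\}\le\beta$. In particular, the choice $\tau=g(\beta)$ gives the window*

$$W=\big\lceil(2R+2g(\beta))/\epsilon\big\rceil .$$

*Proof sketch.* A bin with zero penalty has scaled rank error at most $w$. A bin whose cell holds no data has penalty at least $w_a+w_b$, even if it sits exactly at the target rank. Thus a tolerance of about $g(1/m)/2$ already gives almost every bin a weight below $1/m$. Only polylogarithmically many bins escape this bound, and the factor $\omega$ pays for them.

Normalization affects only the bins with $d_t<B$. Their weights vary slowly, so they have privacy budget to spare. Every other bin may decay at the full permitted rate, and Jensen's inequality extends this from single bins to arbitrary events. Full proofs are in the Appendix. $\square$

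For the coverage property alone, a constant margin is enough. Let $p_{\max}=\max_j\mathbb P\{z_1=j\}$.

**Theorem 3 (Coverage guarantee).** *Suppose $(n+1)\alpha\epsilon\ge1$ and $\tau\ge1$. If the calibration and test points are exchangeable, then Algorithm 3 satisfies (1). If they are i.i.d. and $\tau=1$, then also*

$$\mathbb P\{Y\in\mathcal C(X)\}\le1-\alpha+p_{\max}+\frac1{n+1}+\frac{2R+2}{(n+1)\epsilon}.$$

We now turn to optimality. The lower bounds use only replacement of a point. They hold in each of three *privacy models*: $(Z,\epsilon)$-privacy; pure $\epsilon$-differential privacy, with $Z$ Laplace; and $\rho$-zCDP, with $Z$ Gaussian and $\epsilon=2\sqrt{\rho/\pi}$.

**Theorem 4 (Window lower bound).** *In each privacy model, suppose an algorithm has window $W\le n-k$ at level $\beta<1/4$. Then*

$$\epsilon(W+3)\ge g(1/m)+2g(\beta)-\log64 .$$

*Remark 1.* In [1], neighbors differ only by an addition or a removal. Our upper bounds apply there unchanged. The lower bound becomes $\epsilon(W+3)\ge g(1/m)+g(\beta)-\log16$, so the price of resolution is the same.

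We now combine Theorems 2 and 4 with (3). For the Gaussian case we use $\Phi^{-1}(1-u/2)=\sqrt{2\log(1/u)}+O(1)$, where $\Phi$ is the standard normal distribution function.

**Corollary 1 (Optimal window).** *Let $W^*$ be the least window at level $\beta<1/4$ among private algorithms. Suppose $\epsilon\le1$ and $W^*\le n-k$.*

1. *Under $(Z,\epsilon)$-privacy, for $\beta\ge1/m$,*
$$\epsilon W^*=g(1/m)+2g(\beta)+O(\log\log m).$$
2. *Under $\mu$-GDP or $(\mu^2/2)$-zCDP, for $\beta\ge1/m$,*
$$\mu W^*=\sqrt{2\log m}+2\sqrt{2\log(1/\beta)}+O(\log\log m).$$
3. *Under pure $\epsilon$-differential privacy,*
$$-8\le\epsilon W^*-\log(m/\beta^2)\le79 .$$

With $\tau=1$, Algorithm 3 has valid coverage and overshoots the conformal rank by at most about $(g(1/m)+g(\beta))/\epsilon$. One might hope to do much better by trading undercoverage on some datasets against overcoverage on others. The next result limits this.

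**Theorem 5 (Lower bound under marginal coverage).** *In each privacy model, suppose an algorithm satisfies (1) for all exchangeable scores. Suppose also that $\mathbb P\{T>z_{(k+W)}\}\le\beta$ on every dataset, where $W\le n-k$. Let $\max\{\beta,1/(m-3)\}<u\le1/4$, and assume $s:=\lceil4u(W+2)+2n\beta\rceil<k$. Then*

$$\epsilon(W+s+2)\ge g\big(1/(m-3)\big)+g(\beta)-2\log(1/u).$$

Take $u=1/\log m$, $\epsilon\le1$ and $1/m\le\beta\le1/(n\epsilon)$. Whenever the hypotheses hold, the bound gives

$$\epsilon W\ge g(1/m)+g(\beta)-O(\log\log m),$$

which matches Algorithm 3.

## 4 Comparison with existing subroutines

### 4.1 Pure privacy

The table lists guarantees on $\epsilon W$, ignoring rounding.

| Method | Bound on $\epsilon W$ | Leading term at $\beta=1/m$ |
|---|---|---|
| Subroutine of [1, Lemma 1] at level $q\ge1/2$ | $2\log(m/\beta)/(1-q)$ | $40\log m$ at $q=0.9$ |
| Symmetric exponential mechanism [10, 11] | $4\log(m/\beta)$ | $8\log m$ |
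| Tuned sparse vector [12] | $\big(\sqrt{\log(m/\beta)}+\sqrt{\log(1/\beta)}\big)^2$ | $5.83\log m$ |
| Algorithm 3 | $\log(m/\beta^2)+78$ | $3\log m$ |
| Lower bound | $\log(m/\beta^2)-\log 64$ | $3\log m$ |

The sparse vector row is our calculation from the exponential-noise variant in [12]. With budgets $\epsilon_1+\epsilon_2=\epsilon$, a union bound gives the window $\log(1/\beta)/\epsilon_1+\log(m/\beta)/\epsilon_2$, and we optimize the split. The last column is relevant because the main corollary of [1] takes a failure probability of order $1/m$.

### 4.2 Gaussian privacy

The binary searches in [6, 13, 14] access the data through cumulative counts with Gaussian noise. No choice of search strategy makes this approach optimal.

**Proposition 2.** *Suppose an algorithm sees the data only through answers $N(j_i)+\sigma_i\xi_i$. Here the $j_i<m$ are chosen adaptively, the $\xi_i$ are independent standard normals, and the $\sigma_i$ are fixed with $\sum_i\sigma_i^{-2}\le\mu^2$. If it has window $W\le n-k$ at level $\beta\le1/4$, then*

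$$\mu(W+1)\ge2\Phi^{-1}(1-1/m).$$

*Proof.* Consider $k-1$ copies of $1$, $W+1$ copies of $j$, and $n-k-W$ copies of $m$. On this dataset $T=j$ with probability at least $1/2$, and each queried count is $k-1$ or $k+W$.

Now answer all queries using the fictitious count $k+(W-1)/2$. Some $j$ is then returned with probability at most $1/m$. By the composition theorem of [4], the real and fictitious transcripts satisfy the GDP inequality with parameter $\mu(W+1)/2$. Apply it to the event $\{T=j\}$. $\square$

For fixed $\beta$ and large $m$, this is twice the optimal window.

## 5 Discussion

The cost of private calibration splits into three parts: a margin against undershooting, a margin against overshooting, and the cost of naming one bin out of $m$. Each is a quantile of the noise that defines the privacy guarantee. Our description is asymptotically exact whenever $g(1/m)$ grows faster than $\log\log m$. This includes every noise with density proportional to $e^{-|v/\sigma|^p}$, $p\ge1$.

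The additive terms are large, and we report no experiments. The pure tuning improves on the bound for the symmetric exponential mechanism only when $3\log m+2\log(1/\beta)>78$. The gain in the Gaussian case is asymptotic.

Three questions remain open. We do not know whether the $\log\log m$ term is needed under Gaussian privacy. Outside the pure case, our matching upper bound requires $\beta\ge1/m$. Finally, Theorem 5 uses coverage under exchangeability, and procedures that are valid only for i.i.d. data might do better.

## References

1. A. N. Angelopoulos, S. Bates, T. Zrnic, M. I. Jordan. Private prediction sets. arXiv:2102.06202.
2. V. Vovk, A. Gammerman, G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
3. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
4. J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. *JRSS B*, 2022.
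5. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
6. O. M. Romanus, R. Molinari. Differentially private conformal prediction via quantile binary search. arXiv:2507.12497.
7. Y. H. Cho, J. Awan. Beyond data splitting: full-data conformal prediction by differential privacy. arXiv:2603.07522.
8. J. Wu et al. Differentially private conformal prediction. arXiv:2604.14621.
9. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
10. A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. STOC, 2011.
11. G. F. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322.
12. D. Durfee. Unbounded differentially private quantile and maximum estimation. arXiv:2305.01177.
13. Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. arXiv:2106.00463.
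14. Y.-W. Chen, R. Pasupathy, J. Awan. Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.
15. M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. arXiv:1504.07553.
16. H. Kaplan, K. Ligett, Y. Mansour, M. Naor, U. Stemmer. Privately learning thresholds: closing the exponential gap. arXiv:1911.10137.
17. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. arXiv:2211.06387.
18. H. Asi, J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630.
19. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
20. S. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 1996.

## A Auxiliary results

We begin with two standard facts. Let $I(p)=\phi(F^{-1}(p))$, with $I(0)=I(1)=0$.

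**Lemma 1.** *The function $I$ is concave, is symmetric about $1/2$, and satisfies $I(p)\ge\min\{p,1-p\}$. Moreover, $G(v+v')\le G(v)e^{-v'}$ for $v,v'\ge0$. Hence $g(u)\le\log(1/u)$, and $g(2u)\ge g(u)-\log2$ for $u\le 1/2$.*

*Proof.* The right derivative of $I$ is $(\log\phi)'\circ F^{-1}$, which is nonincreasing. Symmetry is inherited from $\phi$. Concavity and $I(1/2)=1/2$ give the lower bound. For $v>0$ it follows that $-G'(v)=2I(G(v)/2)\ge G(v)$. Integrating gives the remaining claims. $\square$

**Lemma 2.** *Work in any of the three privacy models. Suppose two datasets are joined by $\ell$ neighboring steps. Suppose an event has probability at most $u\le1/2$ on one of them and at least $u'$ on the other, where $u'\le1/4$. Then*

$$\epsilon\ell\ge g(u)-\log(1/u').$$

*Proof.* Under $(Z,\epsilon)$-privacy, $\epsilon\ell\ge F^{-1}(u')-F^{-1}(u)=g(2u)-g(2u')$, and Lemma 1 applies. Under pure privacy, $u'\le e^{\epsilon\ell}u$.

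Under zCDP, group privacy bounds the Rényi divergence of order $\lambda$ by $\lambda\rho\ell^2$ [5]. Restricting to the event gives

$$\log(1/u)\le\lambda\rho\ell^2+\tfrac{\lambda}{\lambda-1}\log(1/u').$$

Optimizing over $\lambda>1$ yields $\ell\sqrt\rho\ge\sqrt{\log(1/u)}-\sqrt{\log(1/u')}$. Multiply by $2/\sqrt\pi$. The claim follows from the Gaussian tail bound $g(u)\le2\sqrt{\log(1/u)/\pi}$ and from $\log(1/u')\ge\log4>4/\pi$. $\square$

We next study the penalties. Any two cells are nested or disjoint, and $t$ is the unique integer of greatest height in its cell. Bins of equal height have disjoint cells, so

$$t<t',\ \ h(t)=h(t')\quad\Longrightarrow\quad r_{b(t)-1}\le r_{a(t')}.\tag{4}$$

**Lemma 3.** *(i) For every profile, some bin has $d_t=0$. (ii) Suppose the differences $r'_j-r_j$, $1\le j<m$, all lie in an interval of length $\delta$ that contains $0$. Then $|d_t(r')-d_t(r)|\le\delta$ for all $t$.*

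*Proof.* (i) Call $t$ *bracketed* if $r_a<-w_a$ and $r_{b-1}>w_b$, where a condition with an infinite entry is deemed true. The bin $2^H$ is bracketed. Let $t$ be a bracketed bin of least height $h$.

Suppose $r_{t-1}>w_t$. Then $t-1\ne a$, so $h\ge1$. The bin $t-2^{h-1}$ has cell $(a,t)$ and is bracketed, a contradiction.

Suppose $r_t<-w_t$. Then $t<m$ and $t\ne b-1$, so $h\ge1$. Take the largest $i\le h-1$ with $t+2^i\le m$. The cell of $t+2^i$ has left end $t$, and its right end is either $b$ or larger than $m$. So this bin is bracketed, again a contradiction. Hence $d_t=0$.

(ii) Write the interval as $[-\delta_1,\delta_2]$. The first maximum in (2) changes by an amount in $[-\delta_1,\delta_2]$. The second changes by an amount in $[-\delta_2,\delta_1]$. $\square$

In the general tuning, let $\omega_t=\omega$ if $d_t<2w-1$, and $\omega_t=\omega/m$ otherwise. This is the coefficient of $G$ in $\psi(d_t)$.

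**Lemma 4.** *For every profile, $\Psi\le1/8$ in both tunings. In the general tuning, moreover, $\sum_t\omega_t\le1/8$.*

*Proof.* **General tuning.** If $d_t<2w-1$, then (2) gives

$$r_{b-1}-r_a>1,\qquad r_a<w-1,\qquad r_{b-1}>1-w .$$

Thus $(r_a,r_{b-1})\cap(-w,w)$ has length greater than $1$. By (4), there are at most $2w$ such bins of each height. Therefore

$$\Psi\le\sum_t\omega_t\le\big(2w(H+1)+1\big)\omega\le1/8 .$$

**Pure tuning.** Here $\psi(d)=e^{-8}e^{-(d-20)_+}$. There are at most $m2^{-h}$ bins of height $h$. Each is the left end of at most $h$ cells and the right end of at most $h$ cells. Hence

$$\max\Big\{\sum_{t:\,a(t)\ge1}e^{-2w_{a(t)}},\ \sum_{t:\,b(t)\le m}e^{-2w_{b(t)}}\Big\}\le e^{-38}\sum_{h\ge1}h\Big(\frac{\sqrt e}2\Big)^h\le27e^{-38}.\tag{5}$$

Also $w_t\ge w_{\min}:=19+0.096H$ for all bins $t$. Call $t$ *near* if $r_a<0<r_{b-1}$, and *far* otherwise.

*Far bins.* If $r_a\ge0$, then

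$$e^{-d_t}\le e^{-w_a}e^{-r_a}\min\{1,e^{r_{b-1}-w_b}\}\le e^{-w_{\min}}\big(e^{-r_a}-e^{-r_{b-1}}\big)+e^{-w_a-w_b},$$

where the last term is absent if $b>m$. By (4), the differences in parentheses sum to at most $1$ at each height. If $r_{b-1}\le0$, the symmetric bound holds with $e^{r_{b-1}}-e^{r_a}$ in parentheses, and the last term is absent if $a=0$.

Now use (5), the bound $2e^{-w_a-w_b}\le e^{-2w_a}+e^{-2w_b}$, and $(H+1)e^{-0.096H}\le4.25$. They give

$$\sum_{t\text{ far}}e^{-d_t}\le2(H+1)e^{-w_{\min}}+27e^{-38}\le9e^{-19}.$$

*Near bins.* By monotonicity of $r$, two near bins cannot have disjoint cells. To a near bin assign the interval

$$J_t=\begin{cases}[\,r_{t-1}-w_t,\ r_{b-1}-w_b\,]&\text{if }r_t\ge0,\\ [\,r_a+w_a,\ r_t+w_t\,]&\text{if }r_t<0,\end{cases}$$

which may be a half-line. The ends of a cell are higher than its center, so $J_t$ has length at least $1/4$. By (2), $d_t\ge\operatorname{dist}(0,J_t)$.

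We claim that intervals of the same type have disjoint interiors. Let $t,t'$ be near bins of the same type with $h(t')<h(t)$. The cell $(a',b')$ of $t'$ lies in the cell of $t$ and does not contain $t$.

- If $r_t\ge0$, then $r_{a'}<0$ forces $a'<t$, and so $b'\le t$. As $h(b')\le h(t)$, we get $r_{b'-1}-w_{b'}\le r_{t-1}-w_t$.
- If $r_t<0$, then $r_{b'-1}>0$ forces $b'>t$, and so $a'\ge t$. As $h(a')\le h(t)$, we get $r_{a'}+w_{a'}\ge r_t+w_t$.

This proves the claim. Within one type, at most one interval has $0$ in its interior. On either side of $0$, the others lie at distances at least $0,\frac14,\frac24,\dots$. So each type contributes at most

$$1+2\sum_{i\ge0}e^{-(i/4-20)_+}\le171$$

to $\sum_te^{-(d_t-20)_+}$. Altogether,

$$\Psi\le e^{-8}\big(342+e^{20}\cdot9e^{-19}\big)<367e^{-8}<1/8.\qquad\square$$

**Lemma 5.** *For every profile and every $v\ge0$, both $\mathbb P\{r_{T-1}\ge R+v\}$ and $\mathbb P\{r_T\le-R-v\}$ are at most $e^{-v}$. If $v\le g(1/m)$, both are also at most $G(v)$.*

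*Proof.* A bin with $r_{t-1}\ge R+v$ has $d_t\ge B+v+c\,h(t)$, so $p_t=\psi(d_t)$. By (4), at most one such bin of each height has $r_a<R+v$. All the others have $a\ge1$ and $d_t\ge R+v+w_a$.

In the general tuning, $R+v+w_a\ge B+g(1/m)+v$. The total probability is therefore at most

$$(H+1)\psi(B+v)+\omega G(v).$$

We have $\psi(B+v)=\omega G(v)$ for $v\le g(1/m)$. By Lemma 1, $\psi(B+v)\le\omega e^{-v}$ and $G(v)\le e^{-v}$ for all $v\ge 0$. Since $(H+2)\omega\le1$, both claims follow.

In the pure tuning, $G(v)=e^{-v}$. Using $w\ge w_a$ and (5), the total probability is at most

$$\omega e^{-v}\Big(\sum_{h\ge0}e^{-h/4}+27e^{-38}\Big)\le e^{-v}.$$

For the lower tail, a bin with $r_t\le-R-v$ again has $d_t\ge B+v+c\,h(t)$. At most one such bin of each height has $r_{b-1}>-R-v$. The others have $b\le m$ and $d_t\ge R+v+w_b$. The same sums apply. $\square$

## B Proofs

### B.1 Proof of Proposition 1

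Let $r,r'$ be the profiles of neighboring datasets. Under a replacement, the differences $r'_j-r_j$ all lie in $\{0,\epsilon\}$ or all lie in $\{0,-\epsilon\}$. Under an addition they lie in $\{\epsilon\alpha,-\epsilon(1-\alpha)\}$, and under a removal in the negative of this set.

Join $r$ to $r'$ by a line segment, parametrized by $[0,\epsilon]$. Every point of the segment is a profile. Write a dot for the derivative along it. Each $d_t$ is piecewise linear, and $|\dot d_t|\le1$ by Lemma 3(ii). All quantities below are continuous and piecewise continuously differentiable, so it is enough to bound their derivatives outside a finite set.

Call $t$ *inner* if $d_t<B$, and *outer* otherwise.

**Outer bins.** Here $p_t=\psi(d_t)$. In the pure tuning, $|\dot p_t|\le p_t$. In the general tuning, $p_t=\omega_tG(v_t)$ for some $v_t\ge0$ with $|\dot v_t|\le1$. Hence

$$|\dot p_t|\le2\omega_t\phi(v_t)=2\omega_t\,I\Big(\frac{p_t}{2\omega_t}\Big)\le\omega_t.\tag{6}$$

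The function $\psi$ is constant on $[0,B]$, so inner bins contribute nothing to $\dot\Psi$. Lemma 4 now gives $|\dot\Psi|\le1/8$ in both tunings.

**Inner bins.** Write $\chi_t=\chi(d_t)$ and $\theta=(1-\Psi)/K$, so that $p_t=\omega+\theta\chi_t$. By Lemma 3(i), $K\ge1-\omega\ge1-\Psi$. Thus $\theta\le1$.

For an inner bin, $|\dot\chi_t|\le\eta(\chi_t+\omega)$. Each inner bin contributes $\omega$ to $\Psi$, so $|\dot K|\le\eta(K+\Psi)$. It follows that

$$\frac{|\dot\theta|}\theta\le\frac{|\dot\Psi|}{1-\Psi}+\eta\Big(1+\frac\Psi{1-\Psi}\Big)\le\frac{1+8\eta}7 .$$

Consequently,

$$|\dot p_t|\le\theta\eta(\chi_t+\omega)+|\dot\theta|\chi_t\le\frac{1+15\eta}7\,p_t.\tag{7}$$

**Pure tuning.** With $\eta=2/5$, the factor in (7) equals $1$. Hence $|\dot p_t|\le p_t$ for every bin, and $\log p_t$ changes by at most $\epsilon$ along the segment.

**General tuning.** With $\eta=1/6$, the factor in (7) equals $1/2$. Fix a nonempty proper subset $\mathcal O$ of the bins, and let $P\in(0,1)$ be its probability. We claim that $|\dot P|\le I(P)$. By passing to the complement, we may assume $P\le1/2$.

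Let $P_0$ be the probability of the inner bins in $\mathcal O$. By Lemma 1,

$$\tfrac34I\big(\tfrac43P_0\big)\ge\min\{P_0,\tfrac34-P_0\}\ge P_0/2 .$$

Combining this with (6) and (7) gives

$$|\dot P|\le\tfrac34I\big(\tfrac43P_0\big)+\sum_{t\in\mathcal O\text{ outer}}2\omega_t\,I\Big(\frac{p_t}{2\omega_t}\Big).$$

By Lemma 4, the weights $3/4$ and $2\omega_t$ sum to at most $1$. Place the remaining weight at $0$, where $I$ vanishes. Jensen's inequality then bounds the right side by $I(P)$, which proves the claim.

The derivative of $F^{-1}(P)$ is $\dot P/I(P)$. So $F^{-1}(P)$ changes by at most $\epsilon$ along the segment, as Definition 2 requires. $\square$

### B.2 Proof of Theorem 2

If $T<z_{(k)}$, then $T<m$ and $N(T)\le k-1<(n+1)(1-\alpha)$. Hence $r_T\le-R-\tau$.

If $T>z_{(k+W)}$, then $T\ge2$ and $N(T-1)\ge k+W$. Hence $r_{T-1}\ge\epsilon W-R-\tau\ge R+g(\beta)$.

In each case, apply Lemma 5 with $v=g(\beta)$. In the general tuning $v\le g(1/m)$ and $G(v)=\beta$. In the pure tuning $e^{-v}=\beta$. $\square$

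### B.3 Proof of Theorem 3

The test label is covered exactly when $z_{n+1}\le T$. Condition on the multiset of all $n+1$ binned scores, and break ties at random. The rank $i$ of the test point is then uniform on $\{1,\dots,n+1\}$, and it determines the calibration multiset. Put $k_0=(n+1)(1-\alpha)$.

If $T<z_{n+1}$, then $T<m$ and $N(T)\le i-1$. By Lemma 5 and $\tau\ge1$, this has conditional probability at most $\min\{1,e^{\epsilon(i-1-k_0)-1}\}$. Since $k_0+1/\epsilon\le n+1$,

$$(n+1)\,\mathbb P\{T<z_{n+1}\}\le\int_{-\infty}^{n+1}\min\{1,e^{\epsilon(v-k_0)-1}\}\,dv=n+1-k_0=(n+1)\alpha .$$

This proves (1).

If $T>z_{n+1}$, then $T\ge2$ and $N(T-1)\ge i-1$. Lemma 5 gives

$$(n+1)\,\mathbb P\{T>z_{n+1}\}\le\sum_{i=1}^{n+1}\min\{1,e^{R-\epsilon(i-1-\kappa)}\}\le1+\kappa+\frac{R+1}\epsilon .$$

For $\tau=1$, the right side equals $1+k_0+(2R+2)/\epsilon$. For i.i.d. data, $z_{n+1}$ is independent of $T$, so $\mathbb P\{T=z_{n+1}\}\le p_{\max}$. Adding the two probabilities gives the upper bound. $\square$

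### B.4 Proof of Theorem 4 and Remark 1

Put $\Delta=(g(\beta)-\log4)/\epsilon$ and $\ell=\max\{0,\lceil\Delta\rceil-1\}$. By Lemma 2, an event of probability at most $\beta$ still has probability below $1/4$ after at most $\ell$ replacements.

Choose integers $\ell_-,\ell_+\in[0,\ell]$ with $\ell_-+\ell_+=\min\{2\ell,W+1\}$, and set $V=W+1-\ell_--\ell_+$. For $1\le j\le m$, let $\mathcal D_j$ consist of

- $k-1+\ell_-$ copies of $1$,
- $V$ copies of $j$,
- $n-k-W+\ell_+$ copies of $m$.

Replacing $\ell_-$ copies of $1$ by $m$ produces a dataset with $z_{(k)}\ge j$. On that dataset $\mathbb P\{T<j\}\le\beta$, so $\mathbb P\{T<j\}<1/4$ on $\mathcal D_j$. Replacing $\ell_+$ copies of $m$ by $1$ produces a dataset with $z_{(k+W)}\le j$. So also $\mathbb P\{T>j\}<1/4$ on $\mathcal D_j$.

Therefore $\mathbb P\{T=j\}>1/2$ on $\mathcal D_j$, for every $j$. This is impossible if $V=0$, because the datasets then coincide. Hence $\ell_-=\ell_+=\ell$.

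On $\mathcal D_1$, some bin $j$ has probability at most $1/m$. The dataset $\mathcal D_j$ is at most $V$ replacements away, so Lemma 2 gives $\epsilon V\ge g(1/m)-\log4$. The theorem follows from

$$W+1=V+2\ell\ge V+2\Delta-2 .$$

For Remark 1, each replacement takes two steps, so we use $\Delta/2$ in place of $\Delta$. In the last step we compare $\mathcal D_j$ with the dataset obtained by removing its $V$ copies of $j$. That dataset does not depend on $j$, and it is $V$ steps away. $\square$

### B.5 Proof of Theorem 5

Put

$$\ell_0=\max\Big\{0,\Big\lceil\frac{g(\beta)-\log(1/u)}\epsilon\Big\rceil-1\Big\},\qquad \ell=\min\{\ell_0,W+s+1\},\qquad V=W+s+2-\ell .$$

For $2\le j\le m-2$, consider the population of $n+1$ points consisting of

- $k-1-s$ copies of $1$,
- $V$ copies of $j$,
- $\ell$ copies of $m-1$,
- $n-k-W$ copies of $m$.

A uniformly random ordering of this population is exchangeable. Its last point is the test point.

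If the test point is $m$, then $z_{(k+W)}\le m-1$, so it is covered with probability at most $\beta$. If the test point is $j$ or $m-1$, then replacing the remaining copies of $m-1$ by $j$ makes $z_{(k+W)}\le j$. This takes at most $\ell_0$ replacements, so Lemma 2 and $\beta<u$ give $\mathbb P\{T>j\}<u$.

Let $\pi_j$ be the probability that $T=j$ when the test point is $j$. If $\pi_j\le u$, then

$$(n+1)\,\mathbb P\{z_{n+1}\le T\}\le k-1-s+2u(W+s+2)+n\beta\le k-1,$$

by $u\le1/4$ and the choice of $s$. Since $k-1<(n+1)(1-\alpha)$, this contradicts (1). Hence $\pi_j>u$ for every $j$.

When the test point is $j$, the calibration set holds $V-1$ copies of $j$. Replacing them by $1$ gives a dataset that does not depend on $j$. On it, some $j\in\{2,\dots,m-2\}$ has probability at most $1/(m-3)<u$. So $V\ge2$, which forces $\ell=\ell_0$. Lemma 2 also gives

$$\epsilon(V-1)\ge g\big(1/(m-3)\big)-\log(1/u).$$

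Adding $\epsilon(\ell+1)\ge g(\beta)-\log(1/u)$ and using $V+\ell=W+s+2$ proves the theorem. $\square$
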